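# Minimum Cost Matching on General Graphs with a Nearly Linear Number of Additions and Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a general graph with $n$ vertices, $m$ edges and arbitrary real edge costs. We give a randomized algorithm that always finds a minimum cost perfect matching and makes an expected $O(m\log^4 n\,(\log\log n)^2)$ additions, subtractions and comparisons of costs. This is optimal up to logarithmic factors. The best published bound known to us is about $mn$. Only operations on costs are counted; the remaining work is polynomial, but it is not nearly linear. The same bound holds for minimum critical matching, minimum $T$-joins, and single-source shortest paths in undirected graphs with negative edges but no negative cycles.

## 1. Introduction

Edmonds' algorithm for minimum cost matching [E] accepts real costs, and its best known implementation takes time $O(n(m+n\log n))$ [G]. Gabow and Tarjan [GT] used scaling to reduce the factor $n$ to roughly $\sqrt n$ when the costs are integers of magnitude at most $N$. Duan, Pettie and Su [DPS] sharpened their bound to $O(m\sqrt n\log(nN))$. An almost-linear algorithm for cardinality matching was recently announced [O]. These developments leave open how much work real costs require.

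We settle this question up to logarithmic factors in the comparison-addition model. The costs are held in real registers. A *cost operation* adds, subtracts or compares two registers, and the algorithm has no other access to them. We show that an expected
$$O(m\log^4 n\,(\log\log n)^2)$$
cost operations suffice. Conversely, if every edge lies in some but not all perfect matchings, then every cost must be inspected, so $m/2$ operations are necessary.

This is not an improved running time. The algorithm also solves matching problems with small integer costs and constructs spanning trees. That work takes polynomial time, and our bound for it is worse than that of [G].

Bounds of this kind go back to Fredman [Fr] for all-pairs shortest paths. Nearly optimal ones are known for that problem and for $k$-SUM [KLM]. The general point-location method of [HKLM] gives about $mn$ comparisons for matching. For directed shortest paths with real lengths, the $mn$ barrier was broken in running time by Fineman [Fi], and an almost-linear bound appears in [HLLZ].

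The algorithm rests on two ideas.

The first disposes of blossoms. As in [GT] we solve the critical matching problem, and as in Tardos' method [Tard] we use rounded costs to make permanent decisions. An edge with large slack is discarded. A blossom with a large dual value separates the problem into two smaller critical matching problems. Thus no blossom is ever inherited by the next scale.

The second idea makes a scale cheap. A scale may discard only one edge, so we cannot afford to round every cost at every scale. But if only $k$ edges change over a range of scales, then the costs are close to a vertex potential outside those $k$ edges. Reducing the costs along a random spanning tree of low congestion leaves only slightly more than $k$ significant entries. We recur on those entries, halving $k$ each time.

The trees come from the work of Räcke [R], Andersen and Feige [AF], and Abraham and Neiman [AN]. Periodically rebuilt hierarchies of trees are used for a different purpose in [CKL+]. The costs of near-perfect matchings serve as dual values in [GT, CGS], and the two halving arguments we use are standard (see [T]).

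Sections 1.1 and 1.2 state the two results we cite. Section 2 gives the main routine, and Sections 3 and 4 give its subroutines. Section 5 counts the cost operations. Section 6 treats related problems.

Logarithms are to the base two. The input graph is simple, but derived graphs may have parallel edges. The subgraph of $H$ induced by a vertex set $B$ is written $H[B]$. A function applied to a set denotes the sum of its values.

### 1.1. Structured matchings

An *$x$-matching* covers every vertex except $x$. A graph is *critical* if it has an $x$-matching for every vertex $x$. Let $f_H(x)$ denote the least cost of an $x$-matching of $H$. The *minimum critical matching problem* asks for all these values and for matchings that attain them. A critical graph with at least three vertices is connected and nonbipartite.

A matching *fills* an odd set $A$ if it has $(|A|-1)/2$ edges inside $A$.

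Let $H$ be critical, with integer costs $a$. By [E], or [GT, Theorem 10.4], one can compute in polynomial time an *optimum structured matching*. For our purposes it consists of the following.

- There is a laminar family of odd vertex sets, the *blossoms*. It includes $V(H)$ and the singletons. Each nonsingleton blossom is the disjoint union of at least three children.
- There are values $y(x)$ on vertices and $z(A)$ on nonsingleton blossoms, with $z(A)\ge0$ for $A\ne V(H)$. Every edge $e=xw$ has nonnegative *slack*
$$s(e)=a(e)-y(x)-y(w)+\sum_{A\supseteq e}z(A).$$
- For every blossom $B$ and every $x\in B$, some $x$-matching of $H[B]$ uses only edges of slack zero and fills every blossom contained in $B$.

Summing the slacks shows that every $x$-matching $M$ of $H[B]$ satisfies
$$a(M)=K_B-y(x)+s(M)+\sum_{A\subsetneq B}z(A)\Big(\frac{|A|-1}{2}-|M\cap E(H[A])|\Big),\tag{1}$$
where $K_B$ depends only on $B$. In particular, the least $a$-cost of such a matching is $K_B-y(x)$.

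### 1.2. Spanning trees of low congestion

**Fact 1.1** ([AN] with [R, AF]). There is an integer $\beta=O(\log n\log\log n)$ with the following property. Given a connected multigraph with at most $2n$ vertices and $n^2$ edges, one can sample a spanning tree in polynomial time so that each edge lies on at most $\beta$ fundamental cycles in expectation.

This is the congestion form of the low-stretch spanning tree theorem of [AN]. The equivalence of the two forms is shown in [R, AF]. We take $\beta\ge\log n$.

## 2. The matching algorithm: the *solve* routine

Let the input $G$ be critical, with $n\ge3$ vertices and $m$ edges. Until Section 6, $n$ and $m$ always refer to $G$.

The algorithm maintains a partition of $V(G)$ into named *clusters*, and a real *label* $h(u)$ for each vertex. Initially the clusters are singletons and the labels are zero. When clusters are united, a largest one keeps its name and its labels. The vertices of the others are *renamed*, and only their labels change. Hence each vertex is renamed at most $\log n$ times.

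A *cluster graph*, or just *graph* when no confusion is possible, is given by a set of edges of $G$ that join distinct clusters. Its vertices are the clusters these edges touch. The cost of its edge $uv$ is the input cost plus $h(u)+h(v)$. From now on, $c$ denotes this adjusted cost.

The routine *solve*$(H)$ takes a critical cluster graph with at least three vertices. It has the following effect.

> **(S)** A minimum $x$-matching of $H$ is found for every $x\in V(H)$. The clusters of $H$ are united. Every label in cluster $x$ increases by $f_H(x)+\kappa$, where $\kappa$ does not depend on $x$. Other clusters are unaffected.

Thus *solve*$(G)$ solves the critical matching problem. The constant $\kappa$ is recovered by summing the costs of one of the matchings.

Adding $p(x)+p(w)$ to the cost of every edge $xw$ does not change which matchings are optimal. To exploit this we work in the *cover* $\widehat H$. It has vertices $x',x''$ for each $x\in V(H)$, and *arcs* $x'w''$ and $w'x''$ for each edge $xw$. Both arcs inherit the cost of the edge, which defines a vector $\hat c$. Since $H$ is connected and nonbipartite, $\widehat H$ is connected.

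A *potential* is a real function $\varphi$ on $V(\widehat H)$. It gives the arc $x'w''$ the value $\varphi(x')-\varphi(w'')$. For a vector $\xi$ on the arcs, define
$$\|\xi\|_k=\min_{F,\varphi}\ \max_{e\notin F}|\xi(e)-\varphi(e)|,$$
where $F$ ranges over sets of at most $k$ arcs and $\varphi$ ranges over potentials. So $\|\xi\|_k$ is the distance from $\xi$ to the potentials when $k$ arcs may be ignored. Note that $\|\cdot\|_0$ satisfies the triangle inequality.

The routine *solve* calls *reduce* (Section 4), which in turn calls *split* (Section 3). Each *split* divides the current graph $H$ into pieces. It solves some of them, pushes some on a stack, and makes one the new current graph. A call of *reduce* may end by declaring itself *exhausted*. For the calls made below, this guarantees $\|\hat c\|_0=0$ on the current graph.

**procedure** *solve*$(H)$.

*Initialize Step.* Create an empty stack. Let $k_0$ be the least power of two that is at least the number of arcs of $\widehat H$.

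*Reduce Step.* Call *reduce*$(k_0,\hat c,0)$ repeatedly, until a call is exhausted.

*Merge Step.* Using a spanning tree of $\widehat H$, find a potential $\psi$ that equals $\hat c$ on every arc. Unite the clusters of the current graph. If $x_0$ is the cluster that keeps its name, add $\psi(x_0')-\psi(x')$ to each label in each other cluster $x$. Choose an arbitrary $x$-matching for every $x$.

*Finish Step.* Pop the pieces from the stack one at a time, and call *solve* on each. ∎

**Lemma 2.1.** If $\|\hat c\|_0=0$, the Merge Step achieves (S) for the current graph.

**Proof.** Every edge $xw$ has $c(xw)=\psi(x')-\psi(w'')=\psi(w')-\psi(x'')$. So $\psi(x')+\psi(x'')$ is the same at adjacent vertices. By connectivity it is a constant $\gamma$, and $c(xw)=\psi(x')+\psi(w')-\gamma$. Hence every $x$-matching costs a fixed constant minus $\psi(x')$. ∎

## 3. Pieces and the *split* routine

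The input to *split* is an integer vector $r$ on the arcs such that, for some real $\delta>0$,
$$\|\hat c-\delta r\|_0\le2\delta.\tag{2}$$
Let $a(e)$ be the sum of $r$ over the two arcs of edge $e$. Adding the inequalities for these arcs gives a function $p$ on $V(H)$ with
$$|\,2c(e)-\delta a(e)-p(x)-p(w)\,|\le4\delta\qquad\text{for every edge }e=xw.\tag{3}$$

Compute an optimum structured matching for $a$. Call an edge *loose* if its slack is at least $4n$. Call a nonsingleton blossom $B$ *firm* if $z(B)\ge4n$ or $B=V(H)$.

The *parts* of a firm blossom $B$ are the maximal firm blossoms properly contained in $B$, together with the singletons they leave uncovered. The *piece* of $B$ is the graph whose vertices are these parts and whose edges are the nonloose edges joining distinct parts. Different pieces are edge-disjoint. The piece of $A$ is *below* the piece of $B$ if $A\subsetneq B$. An order of the pieces is *bottom-up* if every piece follows all those below it.

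**Lemma 3.1.** Every piece is critical and has at least three vertices. Suppose the pieces are processed in a bottom-up order, each as specified by (S).

(a) The combined effect is (S) for $H$.

(b) Once all pieces below a given piece have been processed, the costs of that piece satisfy $\|\hat c\|_0\le2n^2\delta$.

**Proof.** Let $B$ be firm. Each part lies in a child of $B$, so there are at least three parts. For $x\in B$, let $M_x$ be an $x$-matching of $H[B]$ that has slack zero and fills every blossom in $B$. It induces a matching of the piece that misses only the part containing $x$. So the piece is critical.

In the rest of the proof, $c$ denotes the costs before any piece is processed. Write $f_B$ for $f_{H[B]}$, and set $f_C=0$ for a singleton $C$.

(a) Let $M$ be an $x$-matching of $H[B]$ of minimum $c$-cost. The matchings $M$ and $M_x$ together have fewer than $n$ edges, so (3) gives $a(M)-a(M_x)<4n$. By (1), $M$ has no loose edge and fills every part of $B$.

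Let $C$ be the part containing $x$. Then $M$ consists of a $C$-matching of the piece and a near-perfect matching inside each part. Conversely, every $C$-matching of the piece extends to an $x$-matching of $H[B]$ in this way. Therefore $f_B(x)$ equals $f_C(x)$ plus the least cost of a $C$-matching of the piece, where an edge $w_1w_2$ between parts $D_1$ and $D_2$ is charged
$$c(w_1w_2)+f_{D_1}(w_1)+f_{D_2}(w_2).\tag{4}$$

Assume inductively that each part $D$ has become one cluster, with the labels of each $w\in D$ increased by $f_D(w)+\kappa_D$. The actual costs in the piece are then (4) plus $\kappa_{D_1}+\kappa_{D_2}$. This adds $\sum_D\kappa_D-\kappa_C$ to the cost of every $C$-matching.

Processing the piece therefore increases the labels of $x$ by $f_B(x)-f_C(x)-\kappa_C$, plus a constant independent of $x$. Their total increase is $f_B(x)$ plus a constant. The matchings found for the piece and its parts combine to a minimum $x$-matching of $H[B]$. Taking $B=V(H)$ proves (a).

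(b) Let $D$ be a part of $B$, and let $w\in D$. The least $a$-cost of a $w$-matching of $H[D]$ is $K_D-y(w)$. By (3) there is a constant $q(D)$, independent of $w$, such that
$$|\,2f_D(w)-q(D)+\delta y(w)+p(w)\,|\le2n\delta.$$
Let $e=w_1w_2$ be an edge of the piece. By this inequality and (3), twice the quantity (4) is within $(4n+4)\delta$ of
$$q(D_1)+q(D_2)+\delta\Big(s(e)-\sum_{A\supseteq e}z(A)\Big).$$

The blossoms $A\supseteq B$ contribute the same amount for every edge of the piece. The other blossoms containing $e$ are not firm, and there are fewer than $n/2$ of them. So their values sum to a number in $[0,2n^2]$. Also $0\le s(e)<4n\le2n^2$.

It follows that the costs in the piece are within $(n^2+2n+2)\delta\le2n^2\delta$ of a function of the form $q'(D_1)+q'(D_2)$. Such a function lifts to a potential on the cover. ∎

**procedure** *split*$(r)$.

Compute the pieces, and let $\Pi$ be one with the most edges. Call *solve* on the pieces below $\Pi$, in bottom-up order. Push all remaining pieces other than $\Pi$ on the stack, so that they will be popped in bottom-up order. Make $\Pi$ the current graph $H$. ∎

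By Lemma 3.1(b), the current graph after *split* satisfies
$$\|\hat c\|_0\le2n^2\delta.\tag{5}$$

Each vertex of the new graph bears the name of a vertex of the old one. We say that an arc of the old cover is *deleted* if its edge is not in $\Pi$. It is *changed* if its edge is in $\Pi$ and an endpoint was renamed. Either event is an *update*. An arc that is not updated has the same named ends and the same cost as before.

## 4. Sketches and the *reduce* routine

A *sketch* of the current costs consists of a vector $\xi$ on the arcs, a real $\varepsilon\ge0$, and a potential $\varphi$, such that
$$|\hat c(e)-\varphi(e)-\xi(e)|\le\varepsilon\qquad\text{for every arc }e.\tag{6}$$
In particular $\|\hat c-\xi\|_0\le\varepsilon$. We store $\xi$ on a list of arcs, its *support*; all other entries are zero.

Given a spanning tree $T$ of $\widehat H$, let $\psi$ be a potential that agrees with $\xi$ on $T$. The *residual* of $\xi$ along $T$ is $\eta=\xi-\psi$. It vanishes on $T$. On any other arc it equals the signed sum of $\xi$ around the fundamental cycle of that arc.

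**Lemma 4.1.** Let $\xi$ have support of size $t$, and let $\eta$ be its residual along $T$.

(a) For every $T$, $\max|\eta|\le2n\|\xi\|_0$.

(b) Suppose $T$ contains a maximal forest of arcs outside the support. Then $\eta$ vanishes outside the support and can be computed with $O(t)$ cost operations.

(c) Suppose $T$ is sampled as in Fact 1.1. Then $\eta$ has expected support size $O(\beta t)$ and can be computed with an expected $O(\beta t)$ cost operations. For any $j\ge1$, with probability at least $3/4$, all but $4\beta j$ arcs satisfy $|\eta(e)|\le2n\|\xi\|_j$.

**Proof.** A fundamental cycle has at most $2n$ arcs, and the signed sum of a potential around it is zero. This proves (a).

The potential $\psi$ is constant on each component of $T$ minus the support. We keep one register per component, so $\psi$ takes $O(t)$ operations to compute. We then evaluate $\eta$ only on arcs whose fundamental cycles meet the support. In (b) these arcs belong to the support. In (c) their expected number is at most $\beta t$.

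For the last assertion, fix a set $F$ that attains $\|\xi\|_j$. By Markov's inequality, with probability at least $3/4$ no more than $4\beta j$ fundamental cycles meet $F$. The argument for (a) applies to all the others. ∎

Let $Q$ be the least power of two exceeding $42n^6$. The routine *reduce* receives a sketch and a *budget* $k$, which is a power of two. The potential of the sketch is an implicit argument.

**procedure** *reduce*$(k,\xi,\varepsilon)$.

Repeat the following two steps, which form a *round*. Return as soon as a step ends with the call exhausted, or with at least $k$ updates made to $\widehat H$ since the call began.

*Trim Step.* Omit this step if $k=1$. Sample a tree as in Fact 1.1 and compute the residual $\eta=\xi-\psi$. Form $\xi'$ by keeping the $2\beta k$ entries of $\eta$ of largest magnitude. Let $\theta$ be the largest magnitude dropped, or zero if nothing is dropped. Call *reduce*$(k/2,\xi',\varepsilon+\theta)$.

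*Scale Step.* Compute a residual $\eta$ of the current $\xi$ as in Lemma 4.1(b), and let $\mu=\max|\eta|$. If $\mu\le Q\varepsilon$, set $\delta=\varepsilon$ and declare the call exhausted. Otherwise set $\delta=\mu/Q$. If $\delta>0$, call *split*$(\lfloor\eta/\delta\rfloor)$. ∎

The entries of $\lfloor\eta/\delta\rfloor$ have magnitude at most $Q$. Each is found by binary long division, using $O(\log n)$ cost operations. When $\delta=\mu/Q$, we divide $Q\eta(e)$ by $\mu$, so $\delta$ itself is never formed.

The sketch passed to the recursive call satisfies (6) with potential $\varphi+\psi$. We do not compute this sum. It is represented by the tree potentials of the active calls.

After each *split* we repair the sketches of all active calls of *reduce* that belong to this call of *solve*. Deleted arcs are dropped. Each changed arc joins the support, with the exact value $\hat c(e)-\varphi(e)$. In the outermost call this value is $\hat c(e)$. In each further call it is the value in the calling routine minus $\psi(e)$. Thus an update takes $O(\log n)$ cost operations. Invariant (6) is preserved, since the other arcs keep their ends and their costs.

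**Lemma 4.2.** If *reduce*$(k,\xi,\varepsilon)$ is exhausted, then on return $\|\hat c\|_0\le2n^2\varepsilon$. Whenever *solve* halts, it has achieved (S).

**Proof.** In the Scale Step $\delta\ge\varepsilon$, and rounding adds an error of at most $\delta$. So (6) implies (2), and every call of *split* is valid. If the call is exhausted and $\varepsilon>0$, the first assertion is (5). If it is exhausted and $\varepsilon=0$, then $\mu=0$, and the assertion follows from (6).

For the second assertion, use induction on the number of edges. Every recursive call of *solve* has fewer edges, and so is correct. By the first assertion and Lemma 2.1, the Merge Step achieves (S) for the final current graph.

Now consider the calls of *split* in reverse order. For each one, the pieces below $\Pi$ were processed first, then $\Pi$, and then the pieces it placed on the stack. This order is bottom-up. By Lemma 3.1(a), (S) is achieved for the graph that was current before that call. ∎

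## 5. Efficiency

Fix a call of *solve*. A round with budget $k\ge2$ is *good* if
$$\theta\le2n\|\xi\|_{k/2},$$
where $\xi$ and $\widehat H$ are taken at the start of the round. By Lemma 4.1(c), a round is good with probability at least $3/4$, whatever has happened before.

The next lemma shows that good rounds pay for themselves. It does not require the updates to be independent of the sampled tree.

**Lemma 5.1.** Consider a round with budget $k$ whose Scale Step is executed and does not exhaust the call.

(a) The Scale Step makes at least one update.

(b) If $k\ge2$ and the round is good, the round makes at least $k/2$ updates.

**Proof.** Here $\mu=Q\delta$ and $\delta>\varepsilon$. By (5) and (6), at the end of the round
$$\|\xi\|_0\le2n^2\delta+\varepsilon\le3n^2\delta.\tag{7}$$

(a) If the Scale Step makes no update, then (7) also held before it. Lemma 4.1(a) gives $\mu\le6n^3\delta<Q\delta$, a contradiction.

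(b) Suppose the round makes fewer than $k/2$ updates. Then its recursive call did not reach its budget, so that call was exhausted. By Lemma 4.2 and (6), just before the Scale Step
$$\|\xi\|_0\le2n^2(\varepsilon+\theta)+\varepsilon\le3n^2(\varepsilon+\theta).$$
Lemma 4.1(a) gives
$$\mu\le6n^3(\varepsilon+\theta).\tag{8}$$

An arc that is not updated during the round keeps its ends and its value of $\xi$. Ignoring the updated arcs, we conclude from (7) that $\|\xi\|_{k/2}\le3n^2\delta$ at the *start* of the round. Since the round is good, $\theta\le6n^3\delta$. Substituting in (8) gives
$$\mu\le6n^3(1+6n^3)\delta\le42n^6\delta<Q\delta,$$
again a contradiction. ∎

Let $U$ be the total number of updates to the current graph of the fixed call of *solve*.

**Lemma 5.2.** The Reduce Step makes an expected $O\big((\mathbf E[U]+k_0)\beta^2\log n\big)$ cost operations, excluding recursive calls of *solve*.

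**Proof.** Put $W=\mathbf E[U]+k_0$. Let $C_k$ and $R_k$ be the expected numbers of calls and of rounds with budget $k$. These are finite, because by Lemma 5.1(a) every round except the last of its call makes an update.

Every outermost call except the last makes at least $k_0$ updates, so $C_{k_0}\le W/k_0$. Each round with $k\ge2$ makes one recursive call, so $C_{k/2}=R_k$. By Lemma 5.1(a), $R_1=C_1$.

Let $k\ge2$. Rounds with budget $k$ are disjoint in time. By Lemma 5.1(b), a good round either is the last of its call or makes at least $k/2$ updates. Hence
$$\tfrac34R_k\le2W/k+C_k.$$
If $C_k\le4W/k$, this gives $R_k\le8W/k$, and then $C_{k/2}\le4W/(k/2)$. By downward induction, $R_k\le8W/k$ for every $k$.

A call with budget $k$ starts with support of size at most $4\beta k$. Whenever it begins a step, fewer than $k$ arcs have been added to that support. By Lemma 4.1(c) and linear-time selection, a Trim Step takes an expected $O(\beta^2k)$ operations, apart from its recursive call. By Lemma 4.1(b), a Scale Step takes $O(\beta k\log n)=O(\beta^2k)$ operations. The routine *split* uses no cost operations outside its calls of *solve*.

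So each of the $O(\log n)$ values of $k$ contributes $O(W\beta^2)$. Repairing the sketches adds $O(W\log n)$. ∎

**Theorem 5.1.** The minimum critical matching problem with arbitrary real costs can be solved by a randomized algorithm that is always correct and makes an expected
$$O(m\log^4 n\,(\log\log n)^2)$$
cost operations. All its other computation takes time polynomial in $n$.

**Proof.** Correctness is Lemma 4.2.

The recursive calls made by a call of *solve* are on edge-disjoint graphs. Each has at most half as many edges as that call began with, because *split* retains a largest piece. So each edge of $G$ takes part in at most $1+\log m$ calls. Summed over all calls, the values $k_0$ and the numbers of deletions are $O(m\log n)$.

An arc is changed only when an endpoint of its edge is renamed. This happens at most $2\log n$ times per edge during the entire algorithm. So the values $U$ also sum to $O(m\log n)$.

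By Lemma 5.2, all Reduce Steps together take an expected $O(m\beta^2\log^2 n)$ cost operations. Computing the initial costs and the potential of the Merge Step takes $O(k_0)$ operations per call. Labels change $O(n\log n)$ times in all. This gives the stated bound.

Finally, Lemma 5.1(a) shows that in every execution the number of rounds with budget $k$ is at most $U$ plus the number of calls with budget $k$. So the total number of rounds is polynomial. Each round samples at most one tree and solves at most one integer matching problem, with costs of magnitude at most $2Q=O(n^6)$. ∎

## 6. Other matching problems

In this section $G$ need not be critical. Let $L$ be three times the sum of the magnitudes of the costs. We assume $L>0$, since otherwise the costs are irrelevant.

**Theorem 6.1.** The bounds of Theorem 5.1 hold for the following problems on undirected graphs with real costs:

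(a) minimum perfect matching, minimum cost matching, and minimum cost maximum cardinality matching;

(b) minimum cost $T$-join;

(c) single-source shortest paths, provided no cycle has negative cost.

**Proof.** Feasibility can be tested without looking at the costs. After isolated vertices are discarded, each reduction below produces a graph with $O(m)$ vertices and edges, and uses $O(m)$ cost operations.

(a) These are the reductions of [GT]. Suppose $G$ has a perfect matching. Add a vertex $x$, joined to every vertex at cost zero. The result is critical, and its $x$-matchings are the perfect matchings of $G$.

For the other two problems, take two copies of $G$ and join the two copies of each vertex by an edge. Give these edges cost zero for minimum cost matching, and cost $L$ for minimum cost maximum cardinality matching. Then find a minimum perfect matching.

(b) We use the standard clique construction. First expand vertices into paths of zero-cost edges, so that all degrees are at most three. For a vertex of $T$, exactly one vertex of its path remains in $T$.

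For each edge $e=uv$, create vertices $e_u,e_v$ joined at cost $c(e)$. For each $v$, join the vertices $e_v$ in a clique of zero-cost edges. Add one extra vertex to this clique if necessary, so that its size is odd exactly when $v\in T$. A set of edges $e_ue_v$ extends to a perfect matching by clique edges exactly when it is a $T$-join.

(c) We may assume $G$ is connected. Represent the source $s$ by one vertex $s_1$. Represent every other vertex $v$ by two copies $v_1,v_2$, joined at cost zero. For each edge $e=uv$, create vertices $e_u,e_v$, joined at cost zero. Join $e_u$ to the copies of $u$ at cost $c(e)$, and join $e_v$ to the copies of $v$ at cost zero.

A $v_2$-matching of this graph corresponds to a path from $s$ to $v$ together with disjoint cycles, and every such path arises. Since no cycle is negative, a minimum $v_2$-matching gives a shortest path.

The graph has an $s_1$-matching, so joining $s_1$ to all its nonneighbors at cost $L$ makes it critical. A matching that uses a new edge costs at least $2L/3$, whereas a path costs at most $L/3$. So the minimum $v_2$-matchings are unaffected. One application of Theorem 5.1 finds them all. ∎

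Part (b) includes the Chinese postman problem. It also includes the exact parity-correction step of Christofides' algorithm when the metric is given by a sparse graph.

## 7. Concluding remarks

Theorem 5.1 shows that neither blossoms nor the precision of the costs forces more than a polylogarithmic number of cost operations per edge. In particular, counting comparisons cannot give a lower bound of $m^{1+\Omega(1)}$ for randomized weighted matching algorithms.

We have not shown that weighted matching on general graphs can be solved in nearly linear time. The algorithm solves an expected $O(m\log n)$ integer instances. Together they have only $m\log^{O(1)}n$ nonzero costs in expectation, but each may contain many edges of cost zero. A fast implementation would have to share the work on those edges among the instances, and would also have to sample the trees faster.

Randomness is used only in the Trim Step. We do not know whether the same bound can be achieved deterministically.
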